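# The Limits of Constraining to Motivate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu (2021) shows that forbidding a policy can induce a careerist to acquire information. We ask how much more a principal can achieve with arbitrary finite procedures, including lotteries and confidential reports, when she cannot commit to retention. Under a mean condition and a tail condition on the prior, both satisfied in Liu's model, the highest information cost she can overcome is a weighted harmonic mean of two benchmarks: the cutoff with open reports and the cutoff with commitment. In Liu's three-state environment we find exactly when removing the moderate option motivates as much as any procedure. For costs below Liu's cutoff, we also find exactly when removing the status quo is optimal among all procedures. Finally, we construct confidential procedures that outperform every delegation set in motivation by an unbounded factor, in an equilibrium that the principal strictly prefers to uninformed pooling.

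## 1 Introduction

An official who is judged before the results of his policy are known may see little point in finding out which policy is right. His superior cannot simply promise to judge him differently. When the time comes, she will keep him if he seems to share her goals and dismiss him if he does not.

Liu (2021) identifies an instrument that works within this constraint. If the status quo is forbidden, moderate reform becomes the choice of conservatives, and dismissal after moderate reform becomes credible. An aligned official may then prefer to investigate. But prohibitions are a small part of institutional design. A government can also randomize, take advice in confidence, or have a review body issue commendations. Does a prohibition already achieve everything that is possible? If not, how much does it leave out?

**Our approach.** We keep Liu's preferences and timing, and replace the delegation set by a *procedure*. The agent sends a report, and the procedure turns it into a random public record that includes the policy. The principal sees the record and then decides on retention. A procedure is *open* if the record reveals the report. We prove bounds that hold for every procedure and match them with constructions.

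Proposition 1 determines the limit to motivation. It allows any finite policy set between the status quo and a radical option, and any prior whose mean is at most the midpoint and whose upper tail is regular. Let $k^O$, $k^*$ and $k^C$ be the highest information costs that can be overcome by open procedures, by all procedures, and by all procedures with commitment to retention. Whenever the office rent is small enough for motivation to be possible,

$$\frac1{k^*}=\frac{s}{k^O}+\frac{1-s}{k^C},$$

where $s$ is the probability that the state exceeds its mean. Below an explicit level of the office rent the three cutoffs coincide. Above it, each has a closed form.

The other results concern Liu's three-state environment. Proposition 2 gives a necessary and sufficient condition for removing the status quo to maximize the principal's payoff over all procedures, at any cost below Liu's cutoff. Proposition 3 asks how far that cutoff can be raised while preserving Liu's guarantee that the principal does not lose relative to pooling. Open procedures cannot raise it at all. Confidential procedures can raise it exactly when the office rent exceeds a threshold, and we give sharp bounds on the factor. That factor can be arbitrarily large.

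The closest work is Liu (2021), which also reports extensions to mixed retention and larger policy spaces, all for delegation sets. Szalay (2005) and Ball and Gao (2024) study delegation sets that encourage learning without career concerns, and Kováč and Mylovanov (2009) study lotteries in delegation. Our closed form for $k^C$ applies the observation of Hartline et al. (2020) that bounded incentives to learn are strongest when indirect utility has a single kink at the prior mean. Our contribution is to determine what remains attainable when the rewards must be credible.

Procedures are mediated mechanisms in the sense of Myerson (1982). That noise can help a principal with limited commitment is known from Bester and Strausz (2007) and Doval and Skreta (2022). Chassang and Padró i Miquel (2019) use garbling to protect the author of a report. Prat (2005), Fox (2007), Liu (2020) and Lukyanov and Salakhov (2026) compare particular disclosure regimes under career concerns. We optimize over disclosure and policy rules together and compute the value of confidentiality exactly.

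## 2 Model

The state $\omega\ge0$ is nondegenerate, with mean $\mu$ and finite variance. Write $s=P(\omega>\mu)$. Policies belong to a finite set $X$ with $\{0,r\}\subseteq X\subseteq[0,r]$.

The agent (he) is congruent with probability $\pi\in(0,1)$, independently of the state. The principal (she) and the congruent type have policy payoff $-(x-\omega)^2$. The noncongruent type has policy payoff $-x^2$. Either type earns $R$ if retained. The principal earns $B>0$ if the final officeholder is congruent, and a replacement is congruent with probability $\pi$.

A **procedure** specifies a finite set of reports, a finite set of records, a policy $x(h)\in X$ for each record $h$, and a lottery over records for each report. The principal first commits to a procedure. The agent, knowing his type, privately decides whether to learn $\omega$ at cost $k>0$, and then sends a report. The record is drawn and its policy is implemented. The principal observes only the record and retains or replaces the agent, possibly at random.

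A procedure is **open** if distinct reports never produce the same record, and **confidential** otherwise. A delegation set is the open procedure whose reports and records are the permitted policies. An equilibrium is **informative** if the congruent type acquires information with probability one. The **cutoff** of a class of procedures is the supremum of the costs at which one of them has an informative equilibrium. This defines $k^O$ and $k^*$. The cutoff $k^C$ is defined like $k^*$, except that retention need not be sequentially rational. Appendix A gives the details.

We maintain two assumptions.

**Assumption 1.** $0<R<r^2$ and $\mu\le r/2$.

If $R\ge r^2$, no procedure has an informative equilibrium (see the proof of Lemma 1). The second inequality says that an uninformed principal weakly prefers the status quo to the radical option.

**Assumption 2.** $E[\omega/t\mid\omega>t]\le E[\omega/\mu\mid\omega>\mu]$ whenever $t>\mu$ and $P(\omega>t)>0$.

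This holds for every log-concave density, because $E[\omega-t\mid\omega>t]$ is then nonincreasing in $t$ (Bagnoli and Bergstrom 2005). We use it only for the upper bound on $k^*$.

Liu's **three-state environment** is the special case in which $X=\{0,1,r\}$, the states $0,1,r$ have probabilities $p,1-2p,p$, and

$$r>2,\qquad 0<p<\tfrac12,\qquad 1<R<(r-1)^2 .$$

Here $\mu=1+p(r-2)\in(1,r/2)$ and $s=p$, and both assumptions hold. Put

$$C=r^2-1-R,\qquad k_a=p\big(R+(r-1)^2\big),\qquad k_b=pC+(1-2p)\big((r-1)^2-R\big).$$

We recall two results of Liu (2021, Propositions 1 and 2), which assume pure retention and the divinity refinement. If $k>k^0:=p(r-1)^2$, full delegation leads to *pooling*: both types choose $1$ without information. The set $\{1,r\}$ has an informative equilibrium exactly when $k\le k^S:=\min\{k_a,k_b\}$. In it, the congruent type chooses $r$ in state $r$ and is retained. In all other cases the agent chooses $1$ and is replaced. Note that

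$$k_a-k_b=R-\underline R,\qquad\text{where }\underline R:=(r-1)(r+1-2\mu).$$

## 3 Analysis

The noncongruent type has no use for information, but he can send any report. What limits the principal is that she will use the record as well as she can to detect him. Let $d$ be the congruent type's probability of retention minus the noncongruent type's. Let $E_c$ and $E_n$ denote expectations over the policies of the two types.

**Lemma 1.** *In any equilibrium of any procedure, $d\ge E_cf(x)-E_nf(x)$ for every $f:X\to[0,1]$. The principal's selection payoff is $\pi B+\pi(1-\pi)Bd$.*

Proofs of all results are collected in Appendix B.

Any difference between the two types' policies therefore creates a career reward, even if the principal would prefer to withhold it. Openness adds a second restriction, which extends Liu's Lemma 2.

**Lemma 2.** *In an informative equilibrium of an open procedure, a report sent only by the congruent type leads to certain retention, and some report sent by the noncongruent type leads to certain replacement.*

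### 3.1 The limit to motivation

Let $\hat R=r(r-2\mu)$. At this rent an uninformed congruent agent is indifferent between policy $0$ with replacement and policy $r$ with retention. Let

$$\lambda=\min\Big\{1,\ \frac{r^2-R}{2r\mu}\Big\},$$

so that $\lambda=1$ exactly when $R\le\hat R$.

**Proposition 1.** *Under Assumptions 1 and 2,*

$$k^O=\lambda k^C\qquad\text{and}\qquad\frac1{k^*}=\frac{s}{k^O}+\frac{1-s}{k^C}.$$

*If $R\ge\hat R$, then $k^C=r\,E|\omega-\mu|$, and each cutoff is attained with at most three reports and only the policies $0$ and $r$.*

With a low rent, neither confidentiality nor commitment adds to what an open menu of lotteries can do. With a high rent, the agent is tempted to choose the radical policy blindly in order to keep his job. The principal would like to protect a cautious agent, but caution is what the noncongruent type wants.

The remedy is to attach a chance of radical policy to the cautious report. This deters imitation and makes some protection credible. A confidential procedure needs a smaller chance, because it can also give the noncongruent type some protection without revealing which report he sent.

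The gain from confidentiality is $k^*/k^O=1/(s+(1-s)\lambda)$. A log-concave density has $s\ge1/e$ (Lovász and Vempala 2007), so for such priors the gain is less than $e$. An exponential prior approaches $e$ as $R\to r^2$. Larger gains require rare high states, which Liu's environment allows.

**Corollary 1.** *Consider the three-state environment, where $\hat R=(1-2p)r(r-2)$. If $R\le\hat R$, the delegation set $\{0,r\}$ attains $k^O=k^*=k^C=p(r^2+R)$. If $R>\hat R$, then*

$$k^*=\frac{2pr(r-\mu)(r^2-R)}{(1-p)(r^2-R)+2pr\mu},$$

*and every delegation set has a strictly smaller cutoff.*

### 3.2 When eliminating the status quo is optimal

A procedure that motivates well may still produce poor policy, so we turn to the principal's payoff. For the rest of Section 3 we work in the three-state environment. Define

$$a=\frac{(1-\pi)(2\mu-1)}{\pi},\qquad\beta=\frac{(1-\pi)B}{R},\qquad\kappa=\frac{(r-1)^2-\beta R}{C}.$$

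These measure the cost of letting the noncongruent type keep the status quo, the value of screening, and the net cost of using radical policy to deter imitation.

**Proposition 2.** *In the three-state environment, let $k<k^S$. The informative equilibrium under $\{1,r\}$ maximizes the principal's payoff over all equilibria of all procedures if and only if*

$$\beta\le\frac{r-1}{r+1}\qquad\text{and}\qquad a\ge\max\Big\{\frac12,\ 1-\kappa,\ p+(1-2p)\beta\Big\}.$$

The second condition follows from the first when $\pi\le1/2$. For sufficiently small $B$, the two conditions reduce to

$$\pi\le\frac{4\mu-2}{4\mu-1},$$

a threshold that always exceeds $2/3$. Thus when noncongruence is common and screening is not too valuable, no lottery or disclosure rule improves on Liu's solution within its range of costs.

### 3.3 Motivating at higher costs

Liu's welfare comparison with pooling holds for every $\pi$ and $B$. We now ask how far that guarantee extends beyond $k^S$. Equilibrium conditions do not involve $\pi$ or $B$, so we may call an equilibrium **harmless** if it gives the principal at least her pooling payoff for all $\pi\in(0,1)$ and $B>0$. Let $k^H$ be the supremum of the costs at which some procedure has a harmless informative equilibrium.

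**Proposition 3.** *In the three-state environment:*

1. *Some open procedure has a harmless informative equilibrium if and only if $k\le k^S$.*
2. *If $R\le\underline R$, then $k^H=k^S$.*
3. *If $R>\underline R$, then $1<k^H/k^S<\min\{r-1,\ 1+1/p\}$.*
4. *Both upper bounds are sharp. For each $r>2$, the supremum of $k^H/k^S$ over $(p,R)$ is $r-1$. For each $p<1/3$, its supremum over $(r,R)$ is $1+1/p$.*

The improving procedure still forbids the status quo. The agent reports a state in confidence to a review body. Report $r$ leads to radical reform and report $0$ to moderate reform. Report $1$ leads to moderate reform, except that with probability $q$ it is upgraded to radical reform. After moderate reform the body sometimes commends the agent in public. The principal retains after radical reform or a commendation.

The upgrade costs the noncongruent type $Cq$. Report $1$ can therefore carry an extra commendation probability of $Cq/R$ without attracting him. These extra commendations go only to congruent agents, and they make room for a common commendation probability $W/R$ after reports $0$ and $1$. A commendation remains good news provided that

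$$pW\le(1-2p)Cq .$$

When $p$ is small, a rare upgrade supports a large $W$. This narrows the career advantage of blind radicalism and restores the value of information.

**Corollary 2.** *In the three-state environment, let $r\ge16$, $p=1/r$ and $R=r(r-2)$. No delegation set has an informative equilibrium at any $k\ge4$, even with mixed retention. Yet for every $k\le3r/2$, a confidential procedure has a harmless informative equilibrium, with pure retention, that the principal strictly prefers to pooling.*

Here $k^0<r$, so the improvement reaches into the range $k>k^0$ that Liu studies. Table 1 shows the magnitudes.

**Table 1.** Cutoffs at $r=20$, $p=0.05$, $R=360$, where $k^0=18.05$.

| Instrument | Cutoff |
|---|---|
| Eliminating the status quo | $2.85$ |
| Any delegation set, mixed retention | at most $3.8$ |
| Open procedures | $19.05$ |
| Procedures with a harmless equilibrium | at least $30$ |
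| All procedures | $34.64$ |
| All procedures, committed retention | $36.2$ |

## 4 Conclusion

In Liu's environment, simple prohibitions are exactly optimal on explicit parameter regions. Removing the moderate option gives the strongest possible motivation when the office rent is low. At costs below Liu's cutoff, removing the status quo gives the highest possible payoff when noncongruence is common and screening is not too valuable.

Prohibitions can fall far short when the rent is high, because they reward radical choices too strongly. Confidential reports and occasional upgrades let the principal credibly reduce that reward. These gains require a body that can be trusted to run a lottery and keep a report secret. They also concern the best equilibrium, and we make no claim that our procedures have only one.

## Appendix A. Solution concept

Let $\rho(h)$ be the probability of retention after record $h$. For a report $j$, or a mixture of reports, define

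$$m_j=E[x\mid j],\qquad y_j=E[\rho\mid j],\qquad w_j=Ry_j-E[x^2\mid j],\qquad u_j(t)=w_j+2m_jt .$$

Up to terms he cannot affect, the agent receives $u_j(0)$ if noncongruent, $u_j(\omega)$ if congruent and informed, and $u_j(\mu)$ if congruent and uninformed. Put $V(t)=\max_ju_j(t)$. The congruent type's value of information is

$$I=E\,V(\omega)-V(\mu).$$

Since $V(\mu)\ge u_j(\mu)=E\,u_j(\omega)$, every report or mixture $j$ satisfies

$$I\le E[V(\omega)-u_j(\omega)].\tag{1}$$

Subscripts $c$ and $n$ refer to the two types' overall mixtures of reports. Let $P_c$ and $P_n$ be the induced distributions of records. By Bayes' rule, retention is sequentially rational on the path, or *credible*, exactly when

$$\rho(h)=1\ \text{ if }P_c(h)>P_n(h),\qquad\rho(h)=0\ \text{ if }P_c(h)<P_n(h).\tag{2}$$

An informative equilibrium consists of optimal reports for the noncongruent and the informed congruent type, together with a rule satisfying (2), such that $I\ge k$. Commitment drops (2).

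Our upper bounds place no restriction on beliefs off the path. In our constructions every available report is sent with positive probability, so the divinity refinement imposes nothing further.

## Appendix B. Technical results and proofs

**Proof of Lemma 1.** By (2),

$$d=\sum_h\rho(h)\big(P_c(h)-P_n(h)\big)=\sum_h\big(P_c(h)-P_n(h)\big)_+ .$$

This is the total variation distance, and the first claim is the standard bound for it. The final officeholder is congruent with probability $\pi y_c+\pi\big(1-\pi y_c-(1-\pi)y_n\big)=\pi+\pi(1-\pi)d$, which gives the second claim.

We record a consequence. We have $V(0)-w_c=E_cx^2-E_nx^2-Rd$. Take $f(x)=x^2/r^2$ and use $x^2\le rx$. For $R<r^2$ this gives

$$V(0)-w_c\le2\tau m_c,\qquad\text{where }\tau:=\frac{r^2-R}{2r}.\tag{3}$$

For $R\ge r^2$, the same $f$ and $d\ge0$ give $w_c\ge V(0)$. Then the congruent type sends only reports that are optimal at $0$. Whenever this happens, the one with the largest mean is optimal in almost every state, so $I=0$ by (1). ∎

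**Proof of Lemma 2.** In an open procedure, $P_c(h)-P_n(h)$ has the sign of the difference between the two types' probabilities of sending the report behind $h$. The first claim follows from (2). Since $I>0$, the last argument in the preceding proof shows that the congruent type sends some report that is not optimal at $0$. The two distributions of reports therefore differ. Some report is then sent more often by the noncongruent type, and (2) forces replacement after it. ∎

### B.1 Results for Section 3.1

**Proof of Proposition 1.** Steps 1–4 treat $R\ge\hat R$, where $0<\tau\le\mu$ and $\lambda=\tau/\mu$. Step 5 treats $R<\hat R$.

**Step 1: commitment.** The function $V$ is convex and piecewise linear on $[0,\infty)$, so

$$V(t)=V(0)+2\underline m\,t+2\sum_i\Delta_i(t-t_i)_+,$$

with distinct $t_i>0$, $\Delta_i>0$, $\underline m\ge0$ and $\underline m+\sum_i\Delta_i\le r$. Hence

$$I=2\sum_i\Delta_i\varphi(t_i),\qquad\varphi(t):=E(\omega-t)_+-(\mu-t)_+ .\tag{4}$$

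On $[0,\mu]$, $\varphi(t)=E(t-\omega)_+$ is convex and vanishes at $0$. Beyond $\mu$, $\varphi$ is nonincreasing. Therefore

$$\varphi(t)\le\varphi(\mu)\min\{1,t/\mu\}.\tag{5}$$

It follows that $I\le2r\varphi(\mu)=rE|\omega-\mu|$. The set $\{0,r\}$ with committed retention $\rho(0)=0$, $\rho(r)=\hat R/R$ has $V(t)=2r(t-\mu)_+$ and attains this bound.

**Step 2: open procedures.** Take an informative equilibrium. Delete the reports that neither type sends. This preserves $V$ at $0$ and in almost every state, and it cannot raise $V(\mu)$, so it cannot lower $I$.

By Lemma 2, $V(0)\le0$, and each remaining report either has $w_j=V(0)$ or leads to certain retention. In both cases $V(0)-w_j\le r^2-R=2\tau r$. Applied to the last linear piece of $V$, this gives $\sum_i\Delta_it_i\le\tau r$. By (4) and (5),

$$I\le2r\varphi(\mu)\tau/\mu=\lambda k^C .$$

To attain the bound, let $q=1-\tau/\mu$ and offer three open reports.

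- $N$ gives policy $0$ and is followed by replacement.
- $L$ gives policy $r$ with probability $q$ and policy $0$ otherwise. It is followed by retention with probability $qr^2/R$, which is at most one because $\mu\le r/2$.
- $H$ gives policy $r$ and is followed by retention.

Then $w_N=w_L=0$ and $u_H(t)-u_L(t)=2r(1-q)(t-\mu)$. Let the congruent type send $H$ if $\omega>\mu$ and $L$ otherwise. Let the noncongruent type send $L$ with probability $1-s$ and $N$ otherwise. These reports are optimal, (2) holds, and $I=2r(1-q)\varphi(\mu)=\lambda k^C$.

**Step 3: the bound for all procedures.** A report that is optimal at $\omega>0$ gives a supporting line of $V$ at $\omega$. It therefore satisfies

$$m_j=\underline m+\sum_i\Delta_i\chi_i,\qquad V(0)-w_j=2\sum_i\Delta_it_i\chi_i,$$

where $\chi_i=1$ if $t_i<\omega$, $\chi_i=0$ if $t_i>\omega$, and $\chi_i\in[0,1]$ if $t_i=\omega$. At $\omega=0$ the same holds with all $\chi_i=0$ and with "$\le$" in the first equation.

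Let $S_i$ be the expectation of $\chi_i$ under the congruent type's strategy. Then $P(\omega>t_i)\le S_i\le1$ and $m_c\le r-\sum_i\Delta_i(1-S_i)$. Substituting in (3) gives

$$\sum_i\Delta_i\big[(1-S_i)\tau+S_it_i\big]\le\tau r.\tag{6}$$

Put $\theta=(1-s)\tau+s\mu\le\mu$. We claim that for $t>0$ and $P(\omega>t)\le S\le1$,

$$(1-S)\tau+St\ \ge\ \theta\,\varphi(t)/\varphi(\mu).\tag{7}$$

- If $t\le\tau$, the left side is at least $t\ge\theta t/\mu$. Apply (5).
- If $\tau<t\le\mu$, then $S\ge s$, so the left side is at least $(1-s)\tau+st\ge\theta t/\mu$. Apply (5).
- If $t>\mu$, Assumption 2 gives $S\ge(s\mu/t)\,\varphi(t)/\varphi(\mu)$. Since $(t-\tau)\mu/t\ge\mu-\tau$ and $\varphi(t)\le\varphi(\mu)$, we obtain $\tau+(t-\tau)S\ge[\tau+s(\mu-\tau)]\varphi(t)/\varphi(\mu)$, which is (7).

Combining (4), (6) and (7) yields $I\le k^C\tau/\theta$.

**Step 4: attaining the bound.** Let $q=1-\tau/\theta$ and $b=1-\hat R/R\in[0,1]$, so that $Rb=2r(\mu-\tau)$. Use three records, $0$, $0^*$ and $r$. The first two carry policy $0$. The principal retains after $0^*$ and $r$.

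| Report | Probability of $0^*$ | Probability of $r$ |
|---|---|---|
| $N$ | $(1-s)(1-q)b$ | $0$ |
| $L$ | $(1-q)b$ | $q$ |
| $H$ | $0$ | $1$ |

The remaining probability goes to record $0$. Direct calculation gives

$$w_N-w_L=2r\big[\tau q-s(1-q)(\mu-\tau)\big]=0,\qquad u_H(t)-u_L(t)=2r(1-q)(t-\mu).$$

So it is optimal for the noncongruent type to send $N$, and for the congruent type to send $H$ if $\omega>\mu$ and $L$ otherwise. Record $0^*$ is then equally likely under the two types, and $r$ comes only from the congruent type. Consequently $0$ is more likely under the noncongruent type, and (2) holds.

The value of information is $2r(1-q)\varphi(\mu)=k^C\tau/\theta$. Thus $k^C/k^*=1-s+s/\lambda$, which is the stated identity.

**Step 5: low rents.** Let $R<\hat R$. Given any procedure with committed retention, we build an open procedure with credible retention and at least the same value of information.

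Write $g_j=u_j(\mu)$ and $v=V(\mu)$. Since $x^2\le rx$,

$$g_j\ge Ry_j-\hat Rm_j/r,\tag{8}$$

with equality for lotteries on $\{0,r\}$. Let $v'$ be the point of $[R-\hat R,0]$ nearest to $v$.

Introduce a report $L$ that gives policy $r$ with probability $-v'/\hat R$, gives policy $0$ otherwise, and leads to replacement. Then $g_L=v'$. Every original report has $m_j\ge m_L$. This is trivial if $v'=0$. Otherwise $g_j\le v\le v'$, and it follows from (8).

Next, turn each original report $j$ into a report $j'$ as follows. Raise its retention probability to one. If its value at $\mu$ now exceeds $v'$, mix in policy $r$ until that value equals $v'$. This is possible because policy $r$ with retention has value $R-\hat R\le v'$ at $\mu$. Then $m_{j'}\ge m_j$ and $g_{j'}\le v'$. Moreover,

$$g_{j'}-v'\ge g_j-v .$$

This is clear if $g_{j'}=v'$. If $g_{j'}<v'$, no mixing took place, so $g_{j'}\ge g_j$. Also (8) gives $v'>g_{j'}\ge R-\hat R$, which implies $v\ge v'$.

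Let $V'$ be the upper envelope for the new reports. Then $V'(\mu)=v'$. Using $j'$ for $t\ge\mu$ and $L$ for $t\le\mu$ shows that $V'(t)-v'\ge u_j(t)-v$ for every $j$. So the value of information has not fallen.

Among the new reports, $L$ has the lowest mean and the highest value at $\mu$, so it is optimal at $0$. Let the noncongruent type send it, make all reports public, and delete the unused ones. Replacement after $L$ and retention after every other report satisfy (2).

Hence $k^O=k^*=k^C$. The common value is positive: take $L$ with $v'=R-\hat R$ together with policy $r$ and retention, which gives a kink at $\mu$. ∎

**Proof of Corollary 1.** Consider any procedure, with or without commitment, and let $j$ be optimal in state $1$. Then $V(0)\le V(1)=u_j(0)+2m_j$. Also $V(r)\le r^2+R$ and $u_j(r)\ge rm_j\ge2m_j$. By (1),

$$I\le p\big[V(0)-u_j(0)+V(r)-u_j(r)\big]\le p(r^2+R).$$

The set $\{0,r\}$, with retention only after $r$, satisfies (2) and has $V(t)=\max\{0,R-r^2+2rt\}$. If $R\le\hat R$, this vanishes on $[0,\mu]$, so $I=p(r^2+R)$.

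If $R>\hat R$, substitute $s=p$ and $E|\omega-\mu|=2p(r-\mu)$ in Proposition 1. Since $\lambda<1$, we have $k^O<k^*$, and delegation sets are open. ∎

### B.2 Results for Section 3.2

From now on the environment has three states. Put $A=r^2-1$. The restrictions on $R$ imply

$$2<2(r-1)<C<r^2-2\le2(r-1)^2.\tag{9}$$

Subscripts $0,1,r$ denote the congruent type's mixture of reports in that state. For each mixture $i$, let $z_i$ and $q_i$ be the probabilities of policies $0$ and $r$, and let $D_i=z_i-Aq_i$. Then

$$w_i=-1+D_i+Ry_i,\qquad m_i=1+(r-1)q_i-z_i .$$

By Lemma 1, the principal's gain over pooling is

$$\pi G_c+(1-\pi)G_n+\pi(1-\pi)Bd,\tag{10}$$

where

$$G_c=pD_0-(1-2p)\big[z_1+(r-1)^2q_1\big]+p\big[(r-1)^2q_r-(2r-1)z_r\big],$$

$$G_n=-(2\mu-1)z_n-\underline R\,q_n .$$

All remaining constructions belong to one family, with nonnegative parameters $W,z_n,z_0,q$. The records are $0,1,1^*,r$, where $1^*$ is policy $1$ with a commendation. The principal retains after $1^*$ and $r$.

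| Report intended for | Probability of $0$ | Probability of $1^*$ | Probability of $r$ |
|---|---|---|---|
| noncongruent type | $z_n$ | $(W-z_n)/R$ | $0$ |
| state $0$ | $z_0$ | $(W-z_0)/R$ | $0$ |
| state $1$ | $0$ | $(W+Cq)/R$ | $q$ |
| state $r$ | $0$ | $0$ | $1$ |

The remaining probability goes to record $1$. Write $Q=(1-2p)Cq$. Setting all parameters to zero gives Liu's equilibrium under $\{1,r\}$.

**Lemma 3.** *Suppose that the rows define lotteries, that $pz_0\le z_n\le p$, and that $z_n+Q\ge p(W+z_0)$. Then the intended reports form an informative equilibrium whenever*

$$0<k\le\min\big\{k_a-pW-2pr(r-1)q,\ \ k_b+(1-p)W+2(1-2p)(r-1)q\big\}.\tag{11}$$

*In this equilibrium, $R(d-p)=RQ/C+z_n+Q-p(W+z_0)$.*

**Proof.** The first three reports have $w=W-1$, and the last has $w=-1-C$. So the noncongruent type and the congruent type in state $0$ report optimally.

Among the first three reports, report $1$ has the largest mean and is best for all $t>0$. By (9), $u_1(1)\ge1>u_r(1)$. Also

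$$u_r(r)-u_1(r)=R+(r-1)^2-W-2r(r-1)q,$$

which is positive by (11). Thus reports are optimal in states $1$ and $r$. An uninformed congruent agent would send report $1$ or report $r$. His losses from doing so are the two terms in (11), so their minimum is $I$.

It remains to check (2). The difference $P_c-P_n$ equals

- $pz_0-z_n\le0$ at record $0$;
- $[z_n+Q-p(W+z_0)]/R\ge0$ at record $1^*$;
- $p+Q/C>0$ at record $r$.

The four differences sum to zero, so the difference at record $1$ is at most $z_n-p\le0$. Adding the differences at $1^*$ and $r$ gives $d$. ∎

**Proof of Proposition 2.** The condition $\beta\le(r-1)/(r+1)$ is equivalent to $\beta\le\kappa$. For any equilibrium, let $\Gamma$ be the principal's gain over Liu's equilibrium, divided by $\pi$, and let $\sigma=R(d-p)$. By (10),

$$\Gamma=G_c-p(r-1)^2+\frac{1-\pi}{\pi}G_n+\beta\sigma .$$

**Necessity.** In Lemma 3, set $z_0=W$. Then

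$$\Gamma=pW-az_n-\kappa Q+\beta(z_n+Q-2pW).$$

Consider four choices of parameters.

| $(W,z_n,Q)/\varepsilon$ | $\Gamma/\varepsilon$ |
|---|---|
| $(0,0,1)$ | $\beta-\kappa$ |
| $(1,2p,0)$ | $p(1-2a)$ |
| $(1,p,p)$ | $p(1-\kappa-a)$ |
| $(1,1,0)$ | $p+(1-2p)\beta-a$ |

Because $k<k^S$, each satisfies the hypotheses of Lemma 3 for small $\varepsilon>0$. If any of the four inequalities in the proposition fails, the corresponding row has $\Gamma>0$.

**Sufficiency.** Take any equilibrium, informative or not, and put $W=w_n+1$. The noncongruent type can imitate any mixture, so

$$W=D_n+Ry_n,\qquad W\ge D_i+Ry_i\quad(i=0,1).\tag{12}$$

Use (12) and $y_r\le1$ in $d=py_0+(1-2p)y_1+py_r-y_n$. This gives

$$\sigma\le D_n-pW-pD_0+(1-2p)Aq_1.\tag{13}$$

Lemma 1, applied to the indicator of policy $r$, gives

$$\sigma\ge R\big[(1-2p)q_1-p(1-q_r)-q_n\big].\tag{14}$$

Dropping nonpositive terms from $\Gamma$ gives

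$$\Gamma\le pD_0-(r-1)^2\big[(1-2p)q_1+p(1-q_r)\big]-az_n+\beta\sigma.\tag{15}$$

Let $\eta$ be the point of $[\beta,\kappa]$ nearest to $1/2$. Then $0<\eta<1$ and $0\le\eta-\beta\le1/2$. In (15), write $\beta\sigma=\eta\sigma-(\eta-\beta)\sigma$, and bound the first term by (13) and the second by (14).

The resulting coefficient of $q_1$ is $(1-2p)C(\eta-\kappa)\le0$. The coefficient of $1-q_r$ is $p[(\eta-\beta)R-(r-1)^2]\le0$. Hence

$$\Gamma\le\eta D_n+(\eta-\beta)Rq_n-az_n+p\big[(1-\eta)D_0-\eta W\big].\tag{16}$$

*Case $\eta\ge1/2$.* Here $\eta=\max\{1/2,\beta\}$. By (12), $W\ge D_0$ and $W\ge D_n$, so the bracket in (16) is at most $(1-2\eta)D_n$. Put $\gamma=p+(1-2p)\eta$. The hypothesis gives $1/2\le\gamma\le a$. Therefore

$$\Gamma\le(\gamma-a)z_n+\big[(\eta-\beta)R-\gamma A\big]q_n\le0 .$$

*Case $\eta<1/2$.* Here $\eta=\kappa$, and the first two terms of (16) sum to at most $\kappa z_n$. By (12), the bracket is at most $(1-2\kappa)z_0-\kappa Ry_0$.

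The congruent type obtains policy $0$ and is replaced with probability at least $p(z_0-y_0)$. By (2), this event is no more likely for him than for the noncongruent type. So $pz_0\le z_n+py_0$, and

$$\Gamma\le(1-\kappa-a)z_n+p\big[1-\kappa(2+R)\big]y_0 .$$

The first coefficient is nonpositive by hypothesis. For the second, (9) and $\beta\le\kappa$ give $\kappa C=(r-1)^2-\beta R\ge C/2-\kappa R$. Since $C>2$, this implies $\kappa(2+R)\ge1$. Thus $\Gamma\le0$. ∎

### B.3 Results for Section 3.3

**Proof of Proposition 3.** In (10), let $B\to0$ and then $\pi\to0$ or $\pi\to1$. Since $d\ge0$, an equilibrium is harmless exactly when $G_c\ge0$ and $G_n\ge0$. The latter means that the noncongruent type obtains policy $1$ with certainty. In Steps 1–3 we fix a harmless informative equilibrium.

**Step 1: $I\le k_a$.** The affine function $u_1-u_n$ is nonpositive at $0$ and nonnegative at $1$. It is therefore nonnegative at $r/2$, which gives $u_1(r/2)\ge V(0)+r$. Also $V(0)=w_n\ge-1$. By (1),

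$$I\le p\big[V(0)+V(r)-2u_1(r/2)\big]\le p(r^2+R-2r+1)=k_a .$$

Liu's equilibrium is harmless and has $I=k^S$. Since $k^S=k_a$ when $R\le\underline R$, this proves part 2.

**Step 2: open procedures have $I\le k_b$.** By Lemma 2, $V(0)=-1$. Let $j$ and $\ell$ be reports sent by the congruent type in states $1$ and $r$. If $\ell$ were optimal at $0$, it would be optimal throughout $[0,r]$, and $I$ would be zero. So $\ell$ leads to certain retention.

If the noncongruent type sends $j$, then $V(1)=1$. We also have $u_\ell(0)\ge R-r^2$ and $u_\ell(1)\ge R+1-(r-1)^2$. Applying (1) to $\ell$ gives $I\le k_b$.

Otherwise $j$ leads to certain retention, and

$$u_j(0)+u_j(r)=2R+2E[x(r-x)\mid j]\ge2R .$$

Applying (1) to $j$ gives $I\le p(-1+r^2+R-2R)=pC<k_b$. With Step 1, this proves part 1.

**Step 3: the upper bounds in part 3.** Let $R>\underline R$. Then $k^S=k_b>pC>2p(r-1)$. By Step 1,

$$k^H\le k_a<2p(r-1)^2<(r-1)k^S .$$

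If $r\le4$, then $r-1<1+1/p$ and both bounds follow. So let $r>4$, and put $\delta=w_n-w_r$. Applying (1) to the mixture sent in state $r$ gives

$$I\le(1-p)\delta-2(1-2p)(m_r-m_1).\tag{17}$$

Lemma 1, applied to the indicator of $x\ne1$, gives $d\ge q_c+z_c$. Hence

$$p\delta\le w_n-w_c=Aq_c-z_c-Rd\le Cq_c-(R+1)z_c .$$

Write $Y=(1-2p)q_1/p$. Then

$$\delta\le C(q_0+Y+q_r)-(R+1)(z_0+z_r),\qquad m_r-m_1\ge(r-1)(q_r-q_1)-z_r .$$

Substitute these in (17). The coefficient of $q_r$ is $k_b$. That of $Y$ is $(1-p)C+2p(r-1)<C$. That of $z_r$ is $2(1-2p)-(1-p)(R+1)<0$. Thus

$$I\le k_b+C(q_0+Y)-(1-p)(R+1)z_0 .$$

The inequality $G_c\ge0$ implies $q_0+Y\le1+z_0/(r-1)^2$. By (9), $C/(r-1)^2<2$. Since $R>\underline R>r-1$, we also have $(1-p)(R+1)>r/2>2$. Therefore $I\le k_b+C$, and

$$k^H\le k_b+C<(1+1/p)k^S .$$

**Step 4: constructions.** In Lemma 3, take

$$z_n=z_0=0,\qquad W=\alpha C,\qquad q=\frac{\alpha p}{1-2p},\qquad0<\alpha\le1.\tag{18}$$

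Then $Q=pW$, $G_n=0$ and $G_c=(1-\alpha)p(r-1)^2\ge0$. Whenever the rows are lotteries, we obtain a harmless informative equilibrium at every positive cost up to

$$\min\Big\{k_a-\alpha pC-2pr(r-1)q,\ \ k_b+\alpha\big[(1-p)C+2p(r-1)\big]\Big\}.\tag{19}$$

If $R>\underline R$, then $k_a>k_b$, and (19) exceeds $k^S$ for small $\alpha$. This completes part 3.

For part 4, first fix $r$. Let $p\to0$ with $R=(r-1)^2-p^2$ and $\alpha=\sqrt p$. The rows are eventually lotteries, and $k^S\sim2p(r-1)$. The first term of (19) is asymptotic to $2p(r-1)^2$, and the second is of order $\sqrt p$. So the ratio of (19) to $k^S$ tends to $r-1$.

Now fix $p<1/3$. Let $r\to\infty$ with $R=r(r-2)$ and $\alpha=1$. Then $q<1$ is constant and $C/R\to0$, so the rows are eventually lotteries. We have $k^S\sim2pr$. The first term of (19) is asymptotic to $2p(1-q)r^2$, and the second to $2(1+p)r$. So the ratio tends to $1+1/p$. ∎

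**Proof of Corollary 2.** Consider an informative equilibrium under a delegation set. By Lemma 2, $V(0)\le0$. As in Step 2 above, a policy $x$ chosen in state $r$ is not optimal at $0$ and leads to certain retention. Hence $R-x^2<0$, which forces $x=r$.

The payoff $u(t)$ from this policy is $-2r$ at $t=0$ and $0$ at $t=1$. Any other policy gives at most $V(0)+2\le2$ at $t=1$. By (1),

$$I\le2pr+2(1-2p)=4-4/r<4 .$$

This number is the threshold $k_2$ in Liu's Remark 1 on full delegation with mixed retention.

For the procedure, take $\alpha=3/4$ in (18). Then $q=3/(4(r-2))\le3/56$ and $(W+Cq)/R\le C/R<1/7$, so the rows are lotteries. For $r\ge16$, the two terms of (19) are

$$2r-\frac{11}2+\frac7{4r}-\frac{3(r-1)}{2(r-2)}\ \ge\ 2r-8\ \ge\ \frac{3r}2$$

and

$$\Big(1-\frac1r\Big)\Big(\frac{3r}2+\frac{15}4\Big)\ \ge\ \frac{3r}2 .$$

Finally, $G_n=0$ and $G_c=p(r-1)^2/4>0$, so the gain (10) is strictly positive. ∎
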